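# Maximization of the sum of the trace ratio on the Stiefel manifold: Phase transitions for random problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The self-consistent-field (SCF) iteration for

$$\max_{V^\top V=I_\ell}\left\{\frac{\mathrm{tr}(V^\top AV)}{\mathrm{tr}(V^\top BV)}+\mathrm{tr}(V^\top CV)\right\}$$

has been observed to converge in a few steps when $A,B,C$ are independent $m\times m$ Wishart matrices with $m$ degrees of freedom and the start is random. We determine what it converges to, with probability tending to one as $m\to\infty$ with $\ell=o(m)$. The limit is a strict local maximizer of value $(4+o(1))m\ell$, and the linear rate is $(1+\sqrt2+o(1))/(m\ell)$. For fixed $\varepsilon>0$ and $\ell_*=(4m/\pi^2)^{1/3}$, this maximizer is global if $\ell\geqslant(1+\varepsilon)\ell_*$ and is not global if $\ell\leqslant(1-\varepsilon)\ell_*$. In the second case, the starts that lead to the global maximizer have Haar measure $\exp\{-\frac25m\ell\log(m\ell)+O(m\ell)\}$. For fixed $\ell$, the global maximum is of order $m^2$. Convergence to the global maximizer from every start sets in when $\ell$ is of order $m^{3/7}$. For every $\ell=o(m)$, one of two explicit starts leads to a global maximizer.

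**Keywords** trace ratio, Stiefel manifold, self-consistent-field iteration, Wishart matrix, hard edge, phase transition

**MSC(2010)** 65F15, 60B20, 90C26, 15A18

## 1 Introduction

We study the maximization problem

$$f_{\max}:=\max_{V^\top V=I_\ell}f(V),\qquad f(V):=\frac{\phi_A(V)}{\phi_B(V)}+\phi_C(V),\tag{1.1}$$

where $\phi_H(V):=\mathrm{tr}(V^\top HV)$, the matrices $A,B,C\in\mathbb R^{m\times m}$ are symmetric, $B$ is positive definite, and $\ell<m$. Call $V$ a *dominant eigenbasis* of a symmetric matrix if it is an orthonormal eigenbasis for the $\ell$ largest eigenvalues. Zhang and Li [14, Theorem 4.1] proved that every global maximizer $V$ is a dominant eigenbasis of

$$E(V):=\frac{1}{\phi_B(V)}A-\frac{\phi_A(V)}{[\phi_B(V)]^2}B+C.\tag{1.2}$$

In [15] they studied the self-consistent-field (SCF) iteration, in which $V_{k+1}$ is a dominant eigenbasis of $E(V_k)$. They tested it, with a uniformly distributed $V_0$, on

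$$A=G_A^\top G_A,\qquad B=G_B^\top G_B,\qquad C=G_C^\top G_C,\tag{1.3}$$

where $G_A,G_B,G_C$ are independent $m\times m$ standard Gaussian matrices. The iteration stopped after four or five steps, taking fewer as $m$ grew. Five manifold-based optimization methods returned the same objective value.

Is that value the global maximum? The main purpose of this paper is to answer this question. For $\ell=3$ and $\ell=5$, which were used in [15], the answer is no, with probability tending to one as $m\to\infty$. More generally, let $\ell=o(m)$, $N=m\ell$ and $\ell_*=(4m/\pi^2)^{1/3}$. With probability tending to one, SCF from a random start converges at the rate $(1+\sqrt2+o(1))/N$ to a strict local maximizer $V_C$ of value $(4+o(1))N$. There are three regimes, in which $\varepsilon>0$ is fixed and $c_0,K_3$ are absolute constants.

1. If $\ell\leqslant(1-\varepsilon)\ell_*$, then $V_C$ is not global. The basin of the global maximizer has Haar measure $N^{-2N/5}e^{O(N)}$. For fixed $\ell$, $V_C$ attains a fraction of order $1/m$ of $f_{\max}$.
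2. If $(1+\varepsilon)\ell_*\leqslant\ell\leqslant c_0m^{3/7}$, then $V_C$ is global. But there is also a nonglobal local maximizer, and SCF misses $V_C$ from a set of starts of measure $N^{-2N/5}e^{O(N)}$.
3. If $\ell\geqslant K_3m^{3/7}$, then SCF converges to the global maximizer $V_C$ from every start.

Random restarts are therefore of no practical use in the first regime. However, two deterministic starts suffice for all $\ell=o(m)$: a dominant eigenbasis of $C$, and one of $-B$.

The closest earlier analyses are deterministic. The results of [15] cover the case $C=\eta B$ with $\eta>0$, and local convergence to a solution that is close to an eigenspace of $B$. Cai, Zhang, Bai and Li [4] gave conditions for global convergence of SCF. These conditions force the solution to be unique, so they cannot describe the first regime. Bai, Li and Lu [3] identified the local rate of SCF with a spectral radius, which we evaluate here for (1.3). For $\ell=1$, Zhang [13] proposed a starting strategy for $C=\eta B$, and Wang, Wang and Xia [12] gave a global branch-and-bound algorithm. Random matrix analyses exist for the power method [2] and for the landscape of least squares on a sphere [7]. We know of none for (1.1).

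The rest of this paper is organized as follows. Section 2 collects facts on eigenspaces and Wishart matrices. Section 3 shows that one scalar determines in which of two directions SCF moves. Sections 4 and 5 prove convergence in the two cases. Section 6 contains the main theorem, Theorem 6.2, and compares it with the experiments in [15]. Section 7 gives concluding remarks.

**Notation.** We write $\mathbb O^{m\times\ell}=\{V\in\mathbb R^{m\times\ell}:V^\top V=I_\ell\}$. Convergence, uniqueness and strictness refer to column spaces. An *SCF sequence* may use any dominant eigenbasis at each step.

Throughout, $A,B,C$ are given by (1.3), and $m\to\infty$ with $\ell/m\to0$. "With high probability" (w.h.p.) means with probability tending to one. A statement made w.h.p. holds simultaneously for all $V$ and all parameters in it, with uniform $o(1)$ terms. The letters $c$ and $K$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

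Put $\hat H=H/m$ for $H\in\{A,B,C\}$, and

$$\alpha(V)=\frac{\phi_{\hat A}(V)}{\ell},\qquad\beta(V)=\frac{\phi_{\hat B}(V)}{\ell},\qquad\gamma(V)=\frac{\phi_{\hat C}(V)}{\ell},\qquad\text{so that}\quad f=\frac\alpha\beta+N\gamma.$$

The eigenvalues of $\hat B$ are $\mu_1<\cdots<\mu_m$, and $U_n$ consists of orthonormal eigenvectors for $\mu_1,\dots,\mu_n$. The minimum of $\beta$ is $\beta_{\min}=\beta(U_\ell)$. Finally,

$$b=N^{-4/5},\qquad w=\lceil m^{1/100}\rceil,\qquad n_0=\max\{\ell,w\},\qquad x_0=(n_0/m)^2.$$

Both $b$ and $x_0$ tend to zero, and

$$x_0/b\leqslant(n_0/m^{3/7})^{14/5},\quad\text{with equality if }\ell\geqslant w.\tag{1.4}$$

## 2 Preliminaries

### 2.1 Dominant eigenspaces

Let $H$ be symmetric, with eigenvalues $\lambda_1\geqslant\cdots\geqslant\lambda_m$, orthonormal eigenvectors $v_i$, and gap $\delta(H):=\lambda_\ell-\lambda_{\ell+1}>0$. The projector $P(H)$ onto the dominant eigenspace and the sum $h(H):=\lambda_1+\cdots+\lambda_\ell$ are analytic near $H$ [9, Chapter II]. The gradient of $h$ is $P(H)$, and its Hessian is

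$$\chi_H(X,Y):=\frac{d}{dt}\mathrm{tr}\big(XP(H+tY)\big)\Big|_{t=0}=2\sum_{i\leqslant\ell<j}\frac{(v_j^\top Xv_i)(v_j^\top Yv_i)}{\lambda_i-\lambda_j}.\tag{2.1}$$

This form is positive semidefinite, and $\chi_H(I,\cdot)=\chi_H(H,\cdot)=0$. The next lemma is standard perturbation theory.

**Lemma 2.1.** *Let $X$ be symmetric.*

1. *The third derivative of $h(H+tX)$ at $t=0$ has absolute value at most $6\|X\|_2\,\chi_H(X,X)/\delta(H)$.*
2. *If $\lambda_{\ell+1}<\lambda<\lambda_\ell$ and $R(y)=(H-\lambda I-\mathrm iyI)^{-1}$, then*
$$\chi_H(X,X)=-\frac1{2\pi}\int_{\mathbb R}\mathrm{tr}\big(XR(y)XR(y)\big)\,dy.$$
3. *For every orthogonal projector $Q$ of rank $\ell$, $\mathrm{tr}(H(P(H)-Q))\geqslant\frac12\delta(H)\|P(H)-Q\|_{\rm F}^2$.*

*Proof.* Work in the eigenbasis, so that $H=\mathrm{diag}(H_1,H_2)$ with $H_1$ of order $\ell$. For $Z=O(t)$, the trace of $H+tX$ over the column space of $[I,Z^\top]^\top$ is

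$$h(H)+t\,\mathrm{tr}X_{11}+\mathrm{tr}(2tZ^\top X_{21}+Z^\top H_2Z-Z^\top ZH_1)+t\,\mathrm{tr}(Z^\top X_{22}Z-Z^\top ZX_{11})+O(t^4).$$

The dominant eigenspace has $Z=tZ_1+O(t^2)$, where $Z_1$ has the entries $v_j^\top Xv_i/(\lambda_i-\lambda_j)$. The third term is stationary at $Z=tZ_1$. So the coefficient of $t^3$ in $h(H+tX)$ is $\mathrm{tr}(Z_1^\top X_{22}Z_1-Z_1^\top Z_1X_{11})$. Its absolute value is at most $2\|X\|_2\|Z_1\|_{\rm F}^2\leqslant\|X\|_2\chi_H(X,X)/\delta(H)$. This gives item 1.

For item 2, note that $\int(s-\mathrm iy)^{-1}(t-\mathrm iy)^{-1}dy$ equals $0$ if $st>0$ and $-2\pi/|s-t|$ if $st<0$.

For item 3, shift $H$ so that $\lambda_\ell=-\lambda_{\ell+1}$. The left side is then $\sum_{i\leqslant\ell}|\lambda_i|(1-Q_{ii})+\sum_{j>\ell}|\lambda_j|Q_{jj}$, and each $|\lambda_i|$ is at least $\delta(H)/2$. □

### 2.2 Wishart matrices

We use four published results.

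**(F1)** [5, Theorem II.13] For $p\geqslant q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$. In particular, the spectral norms of $\hat A,\hat B,\hat C$ are at most $4+o(1)$, w.h.p. and in expectation.

**(F2)** [10] The empirical spectral distribution of each of these matrices converges in probability to the law with density $\psi(x)=\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$.

**(F3)** [1, Theorem 2.7(iii)] Define $\bar\mu_j$ by $\int_0^{\bar\mu_j}\psi=j/m$. For large $m$, with probability at least $1-1/m$,

$$|\mu_j-\bar\mu_j|\leqslant m^{1/200-1}\big(\sqrt{\bar\mu_j}+1/m\big)\quad\text{for all }j\leqslant m/2.$$

**(F4)** [11, Theorem 1] For fixed $k$, $(m^2\mu_1,\dots,m^2\mu_k)$ converges in law to a vector $(\Lambda_1,\dots,\Lambda_k)$ with $0<\Lambda_1<\cdots<\Lambda_k<\infty$ almost surely. In particular, $\mu_1\geqslant1/(m^2w)$ w.h.p.

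Put $t_j=(2m/\pi)\sqrt{\mu_j}$. We have $\bar\mu_j=(\pi j/2m)^2(1+O(j^2/m^2))$, and $\bar\mu_j$ is of order $j^2/m^2$. So (F3) gives $|t_j-j|\leqslant K(m^{1/200}+j^3/m^2)$ for $j\leqslant m/2$. Hence, with probability at least $1-1/m$,

$$|t_j-j|\leqslant w\quad\text{for }j\leqslant m^{2/3}.\tag{2.2}$$

Also, w.h.p.,

$$cj^2/m^2\leqslant\mu_j\leqslant Kj^2/m^2\quad\text{for }w\leqslant j\leqslant m,\tag{2.3}$$

$$\beta_{\min}=(1+o(1))\frac{\pi^2\ell^2}{12m^2}\quad\text{if }\ell\geqslant m^{1/4}.\tag{2.4}$$

Both eigenvalue gaps that we need will come from the next identity. It is an instance of the usual integration by parts in the eigenvalue density (see, e.g., [8]).

**Lemma 2.2.** *For $1\leqslant k<m$,*

$$\mathbb E\sum_{i\leqslant k<j}\frac{\mu_i}{\mu_j-\mu_i}=\frac{k^2}2-\frac m2\,\mathbb E\sum_{i\leqslant k}\mu_i,\qquad\mathbb E\sum_{i\leqslant k<j}\frac{\mu_j}{\mu_j-\mu_i}=\frac m2\,\mathbb E\sum_{j>k}\mu_j-\frac{(m-k)^2}2.$$

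*Proof.* In the variables $\log\mu_i$, the ordered eigenvalues have a density proportional to $\prod_{i<j}(\mu_j-\mu_i)\prod_i\mu_i^{1/2}e^{-m\mu_i/2}$ (see [11, (1.1)]). Translate the first $k$ variables simultaneously. The logarithmic derivative of the density in this direction is

$$\frac{k^2}2-\frac m2\sum_{i\leqslant k}\mu_i-\sum_{i\leqslant k<j}\frac{\mu_i}{\mu_j-\mu_i}.$$

On each line in this direction, the density vanishes at both ends, namely at $-\infty$ and where $\mu_k=\mu_{k+1}$. Integrating along the lines and using Tonelli's theorem gives the first identity. For the second, add $k(m-k)$ and use $\mathbb E\,\mathrm{tr}\hat B=m$. □

## 3 Self-consistent-field iteration on random problems

In our normalization,

$$\frac1mE(V)=\hat C+\sigma\hat A-\tau\hat B,\qquad z(V):=(\sigma,\tau)=\Big(\frac1{N\beta},\frac{\alpha}{N\beta^2}\Big).\tag{3.1}$$

We will show that, roughly, one step replaces $\beta/b$ by $(\beta/b)^{8/3}$. The reason is that $\alpha$ and $\gamma$ can exceed $1$ by an amount of order $\beta^{1/4}$, and no more.

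Since $B$ is independent of $A$ and $C$, we may apply (F1) with $t=\sqrt n$ to $G_AU_n$ and $G_CU_n$. A union bound shows that, w.h.p.,

$$\|U_n^\top(\hat A-I)U_n\|_2,\ \|U_n^\top(\hat C-I)U_n\|_2\leqslant8\sqrt{n/m}\quad\text{for }w\leqslant n\leqslant m.\tag{3.2}$$

**Lemma 3.1.** *W.h.p., every $V\in\mathbb O^{m\times\ell}$ satisfies*

$$|\alpha(V)-1|+|\gamma(V)-1|\leqslant K(\beta(V)+x_0)^{1/4}.$$

*Proof.* Let $n_0\leqslant n\leqslant m$, $y=n/m$ and $X\in\{\hat A-I,\hat C-I\}$. Split a unit vector as $v=\sum_{k\geqslant0}v_k$. Here $v_0$ lies in the range of $U_n$, and for $k\geqslant1$, $v_k$ involves the eigenvectors of $\hat B$ with indices in $(2^{k-1}n,2^kn]$. By (3.2), the Cauchy–Schwarz inequality and (2.3),

$$|v^\top Xv|\leqslant8\sqrt y\Big(\sum_k2^{k/2}\|v_k\|_2\Big)^2\leqslant16\sqrt y\sum_k4^k\|v_k\|_2^2\leqslant K\sqrt y\,\big(1+y^{-2}v^\top\hat Bv\big).$$

Average over the columns of $V$, and take $n=\min\{m,\max\{n_0,\lceil m\sqrt{\beta(V)}\rceil\}\}$. □

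**Lemma 3.2.** *There is a constant $K_0$ such that the following holds w.h.p. For $K_0n_0\leqslant n\leqslant m$ and every convex combination $M$ of $\hat A$ and $\hat C$, some $V\in\mathbb O^{m\times\ell}$ with columns in the range of $U_n$ satisfies $\phi_{M-I}(V)\geqslant c\ell\sqrt{n/m}$.*

*Proof.* Write $U_n=[U_\ell,U']$, and let $Z=[U'^\top\hat AU_\ell,\ U'^\top\hat CU_\ell]$. Condition on $B$, $G_AU_\ell$ and $G_CU_\ell$. The $n-\ell$ rows of $Z$ are then independent centered Gaussian vectors with covariance

$$m^{-1}\mathrm{diag}(U_\ell^\top\hat AU_\ell,\ U_\ell^\top\hat CU_\ell).$$

By (3.2), this covariance is w.h.p. at least $I/(2m)$. Apply (F1) with $t=\sqrt n/3$ and take a union bound. W.h.p., for all $n\geqslant100n_0$, the smallest singular value of $Z$ is at least $\sqrt{n/(8m)}$. Consequently all singular values of $U'^\top MU_\ell$ are at least $\frac14\sqrt{n/m}$, for every $M$.

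Let $Q$ be the orthonormal polar factor of $U'^\top MU_\ell$, and put $V=\sqrt{1-s^2}\,U_\ell+sU'Q$ with $s=1/32$. By (3.2),

$$\frac{\phi_{M-I}(V)}\ell\geqslant\Big(\frac{s\sqrt{1-s^2}}2-8s^2\Big)\sqrt{\frac nm}-8\sqrt{\frac{n_0}m}\geqslant\frac1{200}\sqrt{\frac nm}-8\sqrt{\frac{n_0}m}.$$

The claim follows for large $K_0$. □

**Lemma 3.3.** *W.h.p., for all $\sigma,\tau>0$ and every dominant eigenbasis $V_+$ of $\hat C+\sigma\hat A-\tau\hat B$,*

$$c\min\{1,\theta^{-4/3}\}-x_0\leqslant\beta(V_+)\leqslant K\max\{x_0,\theta^{-4/3}\},\qquad\theta:=\frac\tau{1+\sigma}.$$

*Proof.* Let $M=(\hat C+\sigma\hat A)/(1+\sigma)$ and $\beta_+=\beta(V_+)$. The matrix $V_+$ maximizes $g(V)=\phi_{M-I}(V)/\ell-\theta\beta(V)$. By Lemma 3.1,

$$g(V_+)\leqslant K(\beta_++x_0)^{1/4}-\theta\beta_+.\tag{3.3}$$

Also $g(V_+)\geqslant g(U_\ell)\geqslant-Kx_0^{1/4}-K\theta x_0$. Thus $\theta\beta_+\leqslant K(\beta_++x_0)^{1/4}+K\theta x_0$, which gives the upper bound.

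For the lower bound, take $n=\lfloor\kappa m\min\{1,\theta^{-2/3}\}\rfloor$ with a small absolute constant $\kappa$. If $n<K_0n_0$, then $x_0\geqslant c\min\{1,\theta^{-4/3}\}$ and we are done. Otherwise put $y=n/m$. Lemma 3.2 and (2.3) give

$$g(V_+)\geqslant c\sqrt y-K\theta y^2\geqslant\tfrac c2\sqrt y,$$

because $\theta y^{3/2}\leqslant\kappa^{3/2}$. Now (3.3) yields $\beta_++x_0\geqslant cy^2$. □

**Theorem 3.4.** *There are positive absolute constants $c_0,c_1,c_2,K_1,K_2$, with $c_1\leqslant1\leqslant K_1$ and $c_2\leqslant1/2$, such that w.h.p. the following statements hold for every SCF sequence.*

1. *If $\beta(V_0)\geqslant K_1b$, then $\beta(V_k)\geqslant c_2$ for all $k\geqslant\log_2\log_2N$.*
2. *Suppose $\ell\leqslant c_0m^{3/7}$. Then $\mu_\ell\leqslant K_2x_0\leqslant c_1b/5$. If $\beta(V_0)\leqslant c_1b$, then $\beta(V_k)\leqslant\max\{K_2x_0,2^{-k}\beta(V_0)\}$ for all $k$.*
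3. *If $\ell\leqslant c_0m^{3/7}$, then $f$ has a local maximizer with $\beta<c_1b$.*

*Proof.* Consider one step from $V$ to $V_+$. Write $\beta=\beta(V)=\zeta b$ and $\beta_+=\beta(V_+)$. By (3.1), $\theta=\alpha/(N\beta^2+\beta)$. Note that $(N\beta^2)^{4/3}=b\zeta^{8/3}$.

Since $\alpha\leqslant5$, Lemma 3.3 gives $\beta_++x_0\geqslant c\min\{1,b\zeta^{8/3}\}$. If $\ell\geqslant2w$, then $x_0\leqslant K\beta_{\min}\leqslant K\beta_+$ by (2.3). If $\ell<2w$, then $x_0=o(b)$ by (1.4). In either case,

$$\beta_+\geqslant c_2\min\{1,b\zeta^{8/3}\}\quad\text{whenever }\zeta\geqslant1.$$

Choose $K_1$ with $c_2K_1^{2/3}\geqslant2$. Then $\beta_+/b\geqslant\min\{c_2/b,2\zeta^2\}$ for $\zeta\geqslant K_1$. Iterating proves item 1.

If $\zeta\leqslant1$, then $\alpha\geqslant1/2$ by Lemma 3.1. So Lemma 3.3 gives

$$\beta_+\leqslant K_2\max\{x_0,\ (\zeta^{5/3}+\beta^{1/3})\beta\}.$$

By (2.3), we may enlarge $K_2$ so that $\mu_\ell\leqslant K_2x_0$. Choose $c_1$ with $K_2c_1^{5/3}\leqslant1/4$. Then $\beta_+\leqslant\max\{K_2x_0,\beta/2\}$ for $\zeta\leqslant c_1$ and large $m$. By (1.4), $K_2x_0\leqslant c_1b/5$ if $c_0$ is small. This proves item 2.

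For item 3, use Lemma 3.1 and $Nb^{1/4}=1/b$. Where $\beta=c_1b$, we have $f-N\leqslant K/b$. On the other hand,

$$f(U_\ell)-N\geqslant\frac1{2K_2x_0}-\frac Kb.$$

The second quantity is the larger one if $c_0$ is small enough. Hence the maximum of $f$ over the compact set $\{\beta\leqslant c_1b\}$ is attained where $\beta<c_1b$. □

## 4 Convergence for large $\beta$

Let $\nu_1>\cdots>\nu_m$ be the eigenvalues of $\hat C$, and put

$$\delta=\nu_\ell-\nu_{\ell+1},\qquad S=\sum_{i\leqslant\ell<j}\frac1{\nu_i-\nu_j}.$$

**Lemma 4.1.** *W.h.p., $\nu_1$ and $\nu_\ell$ are $4+o(1)$, $S=(\frac12+o(1))N$, and $1/\delta=o(N)$.*

*Proof.* The first claim follows from (F1), (F2) and $\ell=o(m)$. Let $T=\sum_{i\leqslant\ell<j}\nu_i/(\nu_i-\nu_j)$, and let $T'=T-\nu_\ell/\delta$. The second identity of Lemma 2.2, applied to $\hat C$ with $k=m-\ell$, gives $\mathbb ET\leqslant(2+o(1))N$.

For each fixed $\eta>0$, (F2) shows that w.h.p.

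$$T'\geqslant(4-\eta)\,\ell\sum_{j>\ell+1}\frac1{4+\eta-\nu_j}=(4-\eta)N\Big(\int_0^4\frac{\psi(x)\,dx}{4+\eta-x}+o(1)\Big).$$

Since $\int_0^4\psi(x)(4-x)^{-1}dx=1/2$, we get $T'\geqslant(2-o(1))N$ w.h.p. As $0\leqslant T'\leqslant T$, comparison with $\mathbb ET$ shows that $T/N\to2$ and $(T-T')/N\to0$ in probability. The remaining claims follow. □

For $z=(\sigma,\tau)$, put $H(z)=\hat C+\sigma\hat A-\tau\hat B$. Let $\alpha_+(z)$ and $\beta_+(z)$ be the values of $\alpha$ and $\beta$ at a dominant eigenbasis of $H(z)$.

**Lemma 4.2.** *Fix $L>0$ and let $\Omega=[0,L/N]^2$. W.h.p., on $\Omega$ we have $\delta(H(z))\geqslant\delta/2$ and*

$$(\alpha_+,\beta_+)=(1,1)+o(1),\qquad\frac{\partial(\alpha_+,\beta_+)}{\partial(\sigma,\tau)}=\begin{bmatrix}1&0\\0&-1\end{bmatrix}+o(1).$$

*Proof.* The gap bound follows from $\|H(z)-\hat C\|_2\leqslant10L/N=o(\delta)$. The gradient of $h(H(z))$ is $\ell(\alpha_+,-\beta_+)$. Let $\Gamma(z)$ be its Hessian.

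First take $z=0$ and condition on $C$. In the eigenbasis of $C$, the matrices $\hat A$ and $\hat B$ are independent and keep their distributions. So $N\alpha_+(0)$ and $N\beta_+(0)$ are chi-square variables with $N$ degrees of freedom, and $\alpha_+(0),\beta_+(0)=1+o(1)$.

For $i\neq j$, $\mathbb E\hat A_{ij}^2=1/m$ and $\mathrm{Var}(\hat A_{ij}^2)=O(m^{-2})$. The squares of two off-diagonal entries have covariance $2/m^3$ if their index pairs share exactly one index, and covariance $0$ if they share none. By (2.1) and Lemma 4.1, the conditional mean of $\chi_{\hat C}(\hat A,\hat A)$ is $2S/m=(1+o(1))\ell$. Its conditional variance is at most

$$K\Big(\frac S{\delta m^2}+\frac{S^2}{m^3}\Big)=o(\ell^2).$$

The same holds for $\hat B$. The terms of $\chi_{\hat C}(\hat A,\hat B)$ are centered and uncorrelated, so its variance is at most $4S/(\delta m^2)=o(\ell^2)$. Thus $\Gamma(0)=\ell(I+o(1))$ w.h.p.

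By item 1 of Lemma 2.1 and polarization, all third derivatives of $h(H(z))$ on $\Omega$ are at most $K\|\Gamma(z)\|_2/\delta$ in absolute value. The diameter of $\Omega$ is $o(\delta)$. Gronwall's inequality therefore gives $\Gamma(z)=\ell(I+o(1))$ throughout $\Omega$, and both estimates follow. □

**Theorem 4.3.** *W.h.p., there is $V_C\in\mathbb O^{m\times\ell}$ with the following properties.*

1. *Every SCF sequence with $\beta(V_0)\geqslant K_1b$ converges to $V_C$.*
2. *$V_C$ is a strict local maximizer of $f$, with $\beta(V_C)=1+o(1)$ and $f(V_C)=(4+o(1))N$.*
3. *The derivative of the SCF map at $V_C$ has spectral radius $(1+\sqrt2+o(1))/N$. If $\beta(V_0)\geqslant1/2$, the residuals satisfy*
$$r_k:=\|(I-V_{k+1}V_{k+1}^\top)E(V_{k+1})V_{k+1}\|_2\leqslant\frac K\ell\Big(\frac{1+\sqrt2+o(1)}N\Big)^k.$$

*The condition $\beta(V_0)\geqslant1/2$ holds w.h.p. for any $V_0$ that is independent of $B$.*

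*Proof.* Take $L=5/c_2^2$, so that $z(V)\in\Omega$ whenever $\beta(V)\geqslant c_2$. On $\Omega$, one SCF step is the map

$$\Psi(z)=N^{-1}\big(1/\beta_+,\ \alpha_+/\beta_+^2\big).$$

By Lemma 4.2, $\Psi(\Omega)\subset\Omega$ and

$$D\Psi(z)=\frac1N\left(\begin{bmatrix}0&1\\1&2\end{bmatrix}+o(1)\right).\tag{4.1}$$

The displayed matrix is symmetric, with eigenvalues $1\pm\sqrt2$. So $\Psi$ is a contraction with constant $(1+\sqrt2+o(1))/N$. Let $V_C$ be a dominant eigenbasis of $H$ at its fixed point. Item 1 now follows from Theorem 3.4.

The SCF map and $\Psi$ are compositions of the same two maps in opposite orders. Their derivatives at the fixed points thus have the same nonzero eigenvalues. Moreover,

$$r_k\leqslant\|E(V_{k+1})-E(V_k)\|_2\leqslant10m\|z(V_{k+1})-z(V_k)\|_2.$$

This proves item 3.

Since $\|H(z)-\hat C\|_2=O(1/N)$, Lemma 4.1 gives $\gamma(V_C)=4+o(1)$. Together with Lemma 4.2, this gives the values in item 2. Let $P=V_CV_C^\top$, and let $Q=VV^\top$ be close to $P$. Both $\alpha$ and $\beta$ change by at most $5\sqrt{2/\ell}\,\|Q-P\|_{\rm F}$ between $P$ and $Q$. Expanding $\alpha/\beta$ and using item 3 of Lemma 2.1, we get

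$$f(V)-f(V_C)\leqslant\mathrm{tr}\big(E(V_C)(Q-P)\big)+\frac K\ell\|Q-P\|_{\rm F}^2\leqslant\Big(\frac K\ell-\frac{m\delta}4\Big)\|Q-P\|_{\rm F}^2.$$

The last factor in parentheses is negative, because $N\delta\to\infty$.

Finally, if $V_0$ is independent of $B$, then $N\beta(V_0)$ is chi-square with $N$ degrees of freedom. □

## 5 Convergence for small $\beta$

Throughout this section, $\ell\leqslant m^{1/3}$. This range includes $\ell_*\approx0.74\,m^{1/3}$. Put $\mu_*=(\mu_\ell+\mu_{\ell+1})/2$ and $d_j=|\mu_j-\mu_*|$.

**Lemma 5.1.** *W.h.p., $\sum_jd_j^{-1}\leqslant w^8m^2/\ell$ and $\sum_jd_j^{-1/2}\leqslant w^4m$.*

*Proof.* Let $T=\sum_{i\leqslant\ell<j}\mu_i/(\mu_j-\mu_i)$, and let $T'=T-\mu_\ell/(\mu_{\ell+1}-\mu_\ell)$. Lemma 2.2 gives $\mathbb ET\leqslant\ell^2/2$. We claim that (2.2) implies

$$T'\geqslant\ell^2/2-K\ell w\log m.\tag{5.1}$$

This is trivial if $\ell\leqslant w$. Otherwise let $a=\ell-w$ and $F(x,y)=x^2/(y^2-x^2)$. For $0\leqslant x<y$, $F$ increases in $x$ and decreases in $y$. Therefore

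$$T'\geqslant\sum_{w<i\leqslant\ell}\ \sum_{\ell+2\leqslant j\leqslant m^{2/3}}F(i-w,j+w)\geqslant\int_0^a\!\!\int_{a+2w+2}^{m^{2/3}}F(x,y)\,dy\,dx.$$

The integral over $0<x<a<y<\infty$ equals $a^2/2$. The part with $y>m^{2/3}$ is at most $a^3/m^{2/3}\leqslant\ell$. The part with $y<a+2w+2$ is at most $Kaw\log m$, since $\int_0^aF\,dx\leqslant a\log(y/(y-a))$. This proves (5.1).

The event (2.2) has probability at least $1-1/m$. So the expectation of $T-T'$ restricted to this event is at most $K\ell w\log m$. By Markov's inequality, $T-T'\leqslant\ell w^2$ w.h.p. By (2.3) and (F4), $\mu_\ell\geqslant\ell^2/(m^2w^3)$ w.h.p. Hence

$$\mu_{\ell+1}-\mu_\ell\geqslant\frac{\ell}{m^2w^5}.\tag{5.2}$$

It follows that

$$d_j\geqslant c\,\frac{|j-\ell-\frac12|\,(j+\ell)}{m^2w^7}\quad\text{for all }j.$$

Indeed, use (5.2) if $|j-\ell|\leqslant4w$, (2.3) if $j>m^{2/3}$, and (2.2) for the remaining $j$. Summing over $j$ bounds the two sums by $Kw^7m^2\ell^{-1}\log m$ and $Kw^{7/2}m\log m$, respectively. □

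**Theorem 5.2.** *Let $\ell\leqslant m^{1/3}$. W.h.p., there is $V_B\in\mathbb O^{m\times\ell}$ such that every SCF sequence with $\beta(V_0)\leqslant c_1b$ converges to $V_B$. In particular, the sequence started at $U_\ell$ does so.*

*Proof.* Work in the eigenbasis of $B$. Let $X_A=\hat A-I$, $X_C=\hat C-I$ and $D=\mathrm{diag}(d_j)$. Given $B$, each entry of $X\in\{X_A,X_C\}$ has second moment at most $2/m$. By Lemma 5.1 and Markov's inequality, w.h.p.,

$$\|D^{-1/2}XD^{-1/2}\|_{\rm F}\leqslant\frac{w^9m^{3/2}}\ell,\qquad\sum_{i,j}\frac{X_{ij}^2}{\sqrt{d_id_j}}\leqslant w^9m.\tag{5.3}$$

Up to a positive factor and a multiple of $I$, the matrix $E(V)$ equals

$$H(p,q)=\mu_*I-\hat B+\Delta,\qquad\Delta=pX_A+qX_C,\qquad(p,q)=\Big(\frac\beta\alpha,\frac{N\beta^2}\alpha\Big).$$

Put $x_1=w^2\ell^2/m^2$, so that $x_0\leqslant x_1$ and $Nx_1\leqslant w^2$. Let $\xi=w^3x_1$ and $\Omega'=[0,\xi]^2$. If $\beta\leqslant Kx_1$ and $\alpha\geqslant1/2$, then $(p,q)\in\Omega'$ for large $m$. By Theorem 3.4 and Lemma 3.1, every sequence under consideration therefore enters $\Omega'$. It suffices to show that one SCF step is a contraction of $\Omega'$ into itself.

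On $\Omega'$, (5.3) gives

$$\|D^{-1/2}\Delta D^{-1/2}\|_2\leqslant2w^{14}\ell/\sqrt m\leqslant1/2$$

for large $m$, since $14/100<1/6$. Consequently $H=H(p,q)$ is nonsingular and has exactly $\ell$ positive eigenvalues, as $\mu_*I-\hat B$ does.

For real $y$, let $W=(D^2+y^2I)^{-1/4}$. Then $W(H-\mathrm iyI)W$ is the sum of a diagonal unitary matrix and $W\Delta W$, and $\|W\Delta W\|_2\leqslant1/2$. Hence $R(y)=(H-\mathrm iyI)^{-1}=W\tilde RW$ with $\|\tilde R\|_2\leqslant2$, and

$$|\mathrm{tr}(XR(y)XR(y))|\leqslant4\|WXW\|_{\rm F}^2.$$

The Cauchy–Schwarz inequality gives $\int(d_i^2+y^2)^{-1/2}(d_j^2+y^2)^{-1/2}dy\leqslant\pi/\sqrt{d_id_j}$. By item 2 of Lemma 2.1 and (5.3),

$$\chi_H(X,X)\leqslant2w^9m\quad\text{for }X\in\{X_A,X_C\}.$$

Let $\alpha_+,\beta_+$ now be the values of $\alpha,\beta$ at a dominant eigenbasis of $H(p,q)$. Let $\partial$ be the derivative in $p$ or in $q$, and let $Y=X_A$ or $X_C$ accordingly. Since $\chi_H$ annihilates $I$ and $H$,

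$$\ell\,\partial\alpha_+=\chi_H(X_A,Y),\qquad\ell\,\partial\beta_+=\chi_H(\hat B,Y)=\chi_H(\Delta,Y).$$

With $\eta=\xi w^9m/\ell=w^{14}\ell/m$, we obtain $|\partial\alpha_+|\leqslant2\eta/\xi$ and $|\partial\beta_+|\leqslant4\eta$.

At $(0,0)$, the dominant eigenbasis is $U_\ell$, so $\alpha_+=1+o(1)$ and $\beta_+\leqslant K_2x_1$. Since $\eta w^3\to0$, the derivative bounds give $\alpha_+=1+o(1)$ and $\beta_+\leqslant Kx_1$ on all of $\Omega'$. Thus the step

$$(p,q)\mapsto(\beta_+/\alpha_+,\ N\beta_+^2/\alpha_+)$$

maps $\Omega'$ into itself. Since $N\beta_+\leqslant Kw^2$, its derivative has norm at most $Kw^2\eta\leqslant m^{-1/2}$. Let $V_B$ be a dominant eigenbasis of $H$ at its unique fixed point. □

## 6 Global maximizers and their basins

By Haar measure we mean the orthogonally invariant probability measure on $\mathbb O^{m\times\ell}$.

**Lemma 6.1.** *Let $\ell\leqslant c_0m^{3/7}$ and $x\in\{c_1b,K_1b\}$. W.h.p., the set $\{V:\beta(V)\leqslant x\}$ has Haar measure $N^{-2N/5}e^{O(N)}$.*

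*Proof.* Fix $B$ and work in its eigenbasis. If $Y$ is an $m\times\ell$ standard Gaussian matrix, then $V=Y(Y^\top Y)^{-1/2}$ is Haar distributed and independent of $Y^\top Y$. We show that $\mathbb P(\beta(V)\leqslant x)=x^{N/2}e^{O(N)}$.

We have $\mathrm{tr}(Y^\top\hat BY)\leqslant\ell\|Y\|_2^2\beta(V)$, and $\mathbb P(\|Y\|_2^2\leqslant4m)\geqslant1/2$. By independence and Markov's inequality,

$$\tfrac12\mathbb P(\beta(V)\leqslant x)\leqslant\mathbb P\big(\mathrm{tr}(Y^\top\hat BY)\leqslant4Nx\big)\leqslant e^{4N}\prod_j(1+2\mu_j/x)^{-\ell/2}.$$

By (2.3), $m!\geqslant(m/e)^m$ and $w\log(1/x)=o(m)$,

$$\prod_j(1+2\mu_j/x)\geqslant\prod_{j>w}\frac{cj^2}{m^2x}\geqslant x^{-m}e^{-Km}.$$

This gives the upper bound.

For the lower bound, let $Y_1$ be the first $\ell$ rows of $Y$ and $Y_2$ the others. Consider the event that all entries of $Y_1-\sqrt m\,I_\ell$ are at most $1$ in absolute value, and all entries of $Y_2$ are at most $\sqrt x/10$ in absolute value. On this event, the singular values of $Y_1$ lie within $\ell=o(\sqrt m)$ of $\sqrt m$. So $Y^\top Y\succeq(m/2)I$ and $\|Y_1\|_{\rm F}^2\leqslant2N$. Using $\mu_\ell\leqslant x/5$ from Theorem 3.4, we get

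$$\beta(V)\leqslant\frac2N\mathrm{tr}(Y^\top\hat BY)\leqslant4\mu_\ell+\frac x{10}\leqslant x.$$

The event has probability at least $c^{\ell^2}e^{-N}(c\sqrt x)^{(m-\ell)\ell}\geqslant x^{N/2}e^{-KN}$. □

In the next theorem, a set is said to *have measure $N^{-2N/5}e^{O(N)}$* if it contains a set of such Haar measure and is contained in another. This makes the statements independent of how ties between eigenvalues are broken.

**Theorem 6.2.** *Let $A,B,C$ be given by (1.3), let $\ell=o(m)$, and fix $\varepsilon\in(0,1)$. Put $\ell_*=(4m/\pi^2)^{1/3}$. There is an absolute constant $K_3$ such that the following statements hold w.h.p.*

1. *$f_{\max}=(1+o(1))\max\{4N,\ N+1/\beta_{\min}\}$, and*
$$\frac{f(V_C)}{f_{\max}}=\min\Big\{1,\ \frac4{1+3(\ell_*/\ell)^3}\Big\}+o(1).\tag{6.1}$$
2. *If $\ell\leqslant(1-\varepsilon)\ell_*$, then $V_B$ is the unique global maximizer and $V_C$ is not global. The set of starts from which SCF converges to $V_B$ has measure $N^{-2N/5}e^{O(N)}$.*
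3. *If $\ell\geqslant(1+\varepsilon)\ell_*$, then $V_C$ is the unique global maximizer. If also $\ell\leqslant c_0m^{3/7}$, then $f$ has a nonglobal local maximizer, and the set of starts from which SCF does not converge to $V_C$ has measure $N^{-2N/5}e^{O(N)}$.*
4. *If $\ell\geqslant K_3m^{3/7}$, then SCF converges to the global maximizer from every start.*
5. *Of the two SCF sequences started at a dominant eigenbasis of $C$ and at $U_\ell$, at least one converges to a global maximizer.*

*Moreover, if $\ell$ is fixed, then $f_{\max}/m^2$ converges in law to $\ell/(\Lambda_1+\cdots+\Lambda_\ell)$.*

*Proof.* Let $V$ be a global maximizer. By [14, Theorem 4.1], the constant sequence $V,V,\dots$ is an SCF sequence. If $\beta(V)\geqslant K_1b$, then $V=V_C$ by Theorem 4.3. Otherwise Lemma 3.1 gives $\alpha(V),\gamma(V)=1+o(1)$, so that

$$f(V)=(1+o(1))\big(N+1/\beta(V)\big)\leqslant(1+o(1))\big(N+1/\beta_{\min}\big).\tag{6.2}$$

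By the same lemma, $f(U_\ell)=(1+o(1))(N+1/\beta_{\min})$. This proves the formula for $f_{\max}$.

If $\ell\geqslant m^{1/4}$, then (2.4) gives

$$\frac1{N\beta_{\min}}=(1+o(1))\frac{12m}{\pi^2\ell^3}=(3+o(1))(\ell_*/\ell)^3.$$

If $\ell<m^{1/4}$, then $N\beta_{\min}\leqslant KNx_0\to0$, and both sides of (6.1) tend to zero. This proves item 1. The limit law for fixed $\ell$ follows from (F4).

Suppose $\ell\leqslant m^{1/3}$ and $V\neq V_C$. Since $f(V)\geqslant f(V_C)=(4+o(1))N$, (6.2) implies $\beta(V)\leqslant1/N\leqslant c_1b$. Then $V=V_B$ by Theorem 5.2. Thus, for $\ell\leqslant m^{1/3}$, every global maximizer is $V_B$ or $V_C$.

If $\ell\leqslant(1-\varepsilon)\ell_*$, then (6.1) excludes $V_C$. The starts that lead to $V_B$ include $\{\beta\leqslant c_1b\}$ by Theorem 5.2. They lie in $\{\beta<K_1b\}$ by Theorem 4.3. Lemma 6.1 completes the proof of item 2.

If $\ell\geqslant(1+\varepsilon)\ell_*$, the right side of (6.2) is at most $(1+3(1+\varepsilon)^{-3}+o(1))N<f(V_C)$. Hence $V=V_C$. If also $\ell\leqslant c_0m^{3/7}$, Theorem 3.4 provides a local maximizer with $\beta<c_1b$, which differs from $V_C$. It also shows that sequences started in $\{\beta\leqslant c_1b\}$ stay there. Theorem 4.3 and Lemma 6.1 now give item 3.

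If $\ell\geqslant K_3m^{3/7}$, then (2.4) and (1.4) give $\beta_{\min}\geqslant cK_3^{14/5}b\geqslant K_1b$ for large $K_3$. So Theorem 4.3 applies to every start, which proves item 4.

For item 5, a dominant eigenbasis of $C$ is independent of $B$ and therefore leads to $V_C$. If $\ell>m^{1/3}$, then $\ell>1.3\,\ell_*$ and $V_C$ is global. If $\ell\leqslant m^{1/3}$, then $U_\ell$ leads to $V_B$, and one of $V_B,V_C$ is global. □

**Remark 6.3.** For $\ell=1$, Edelman's law [6] gives $\mathbb P(\Lambda_1>x)=e^{-x/2-\sqrt x}$. So SCF from a random start returns $(4+o(1))m$, whereas $\mathbb P(f_{\max}\leqslant tm^2)\to\exp(-\frac1{2t}-\frac1{\sqrt t})$ for every $t>0$.

**Remark 6.4.** By Lemma 3.1, $f=(1+o(1))N$ on the shell $c_1b\leqslant\beta\leqslant K_1b$. In the setting of item 2, every continuous path from $V_C$ to the global maximizer crosses this shell. It must therefore give up about three quarters of $f(V_C)$.

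**Remark 6.5.** The following comparison with [15] uses asymptotic formulas at finite $m$, and we report no new computations. Table 4 of [15] lists computed values for $\ell=5$. Its exponents are printed with minus signs. We read them as positive, since $f$ is already about $m\ell$ at a random $V$.

| $m$ | 100 | 200 | 500 | 1000 | 2000 |
|---|---|---|---|---|---|
| value in [15] | 1733 | 3639 | 9506 | 19392 | 39302 |
| value$/(4m\ell)$ | 0.87 | 0.91 | 0.95 | 0.97 | 0.98 |
| $\ell_*$ | 3.4 | 4.3 | 5.9 | 7.4 | 9.3 |

The values agree with $f(V_C)=(4+o(1))m\ell$. For $m=2000$, formula (6.1) suggests that the reported value is about one fifth of the global maximum.

The rate $(1+\sqrt2)/(m\ell)$ is $8.0\times10^{-3}$ for $(m,\ell)=(100,3)$ and $2.4\times10^{-4}$ for $(2000,5)$. At the tolerance $10^{-8}$, this is consistent with the average step counts $5.2$ and $4.0$ in Table 1 of [15].

## 7 Concluding remarks and future research

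For the random problems (1.3) with $\ell=o(m)$, we have identified the limit of the SCF iteration from a random start, its rate of convergence, and the global maximum. The limit becomes globally optimal as $\ell$ crosses $(4m/\pi^2)^{1/3}$. The iteration becomes globally convergent to it when $\ell$ is of order $m^{3/7}$. Below the first threshold, fast convergence to a point that satisfies the necessary condition of [14] is typical, and yet that point is not a global maximizer. One further run from $U_\ell$ repairs this.

Several questions remain open. (1) We have not determined the behavior of SCF from starts in the shell $c_1b<\beta<K_1b$, or the exact number of local maximizers. (2) The threshold of order $m^{3/7}$ is located only up to a constant factor. (3) Our proofs use Gaussian entries and $\ell=o(m)$. Other distributions, and $\ell$ proportional to $m$, require further work.
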